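# On the linear structure of ability – an ordinal approach to multidimensional item response theory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Compensatory item response models presuppose that abilities form a vector space. We derive this structure from an ordinal condition. Let the abilities form a connected topological manifold of dimension $D$. Let a bank of continuous items contain a two-parameter family whose members rank the abilities differently, and in which no open set of items ties two distinct abilities. We prove that if any $D+1$ items are monotonically dependent, then there are local coordinates in which every item is a strictly increasing function of a linear form. When the level sets of the items are connected, the condition is necessary and sufficient for global coordinates of this kind, and these are unique up to an affine map. No differentiability is assumed. For analytic banks satisfying a regularity and rank condition, we prove that either such coordinates exist or every open set of items contains $D+1$ items showing all $2^{D+1}$ patterns of gains and losses. One item parameter in place of two is insufficient for every $D\ge3$.

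**AMS subject classifications:** Primary 62P15; secondary 91C05, 53A60.

**Keywords and phrases:** compensatory model, conjoint measurement, representation theorem.

## 1. Introduction

Multidimensional item response theory (MIRT) represents an ability by a vector, although nothing in the responses to a test says how two abilities are to be added. Antal [2] removed the choice of a basis from the theory. He showed that an item which is monotonic along every line of the ability space is a unidimensional item composed with a linear form, that is, a generalized compensatory item in the sense of [21].

The lines themselves remain an assumption. Any homeomorphism of the ability space, applied to the items and the population together, leaves the distribution of the responses unchanged, and most homeomorphisms bend lines. The fully coordinate free question is therefore which collections of items are compensatory in *some* coordinates, and how this can be recognized without finding them.

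There is a simple necessary condition. Any $D+1$ linear forms on a $D$ dimensional space are linearly dependent. Hence, among $D+1$ compensatory items, certain combinations of gains and losses never occur when one student is compared with another. The use of rank orders to bound the dimension goes back to [4], and forbidden patterns of gains and losses are used for this purpose in [13]. For finite tables such conditions are far from sufficient ([1; 13]).

Our main theorem says that the necessary condition is sufficient for continuous items on a $D$ dimensional manifold, provided the bank contains a nondegenerate two-parameter family (Definition 3). The conclusion is local in general, and global when the level sets of the items are connected. Two parameters are enough however large $D$ is. The linear structure of the ability space is then determined by the rankings that the items produce.

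The closest representation theorems are those of conjoint measurement ([5; 7; 11]) and the axiomatic study of linear representations of systems of orders in [19; 20]. Conjoint measurement takes separability or cancellation conditions as axioms. Here they are derived from the dimension of the ability space and from monotonicity. We know of no earlier characterization of this kind.

Section 2 recalls the unidimensional situation. Section 3 gives the definitions and proves the main theorem, first on three dimensional slices and then in general. Its last two parts show that, for regular analytic banks, failure of the compensatory model is always visible in strict inequalities on $D+1$ items, and that one-parameter families behave differently.

## 2. Unidimensional Item Response Theory

In the nonparametric unidimensional theory ([14]; see [9] for a characterization by observable properties), abilities form an interval and each item has a monotonic response function. If the functions are strictly monotonic, the assumption can be put without reference to a scale: *any two items rank the students in the same way or in opposite ways.*

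This condition is preserved by every homeomorphism of the interval, and so is the form of the model. Ability is therefore measured on an ordinal scale only. To reach an interval scale, as in the Rasch model, one adds cancellation axioms ([11; 15]).

We carry the condition over to $D$ dimensions, with $D+1$ items in place of two. In the banks we consider, it produces an affine scale with no cancellation axiom.

## 3. Multidimensional Item Response Theory

### 3.1. Introduction

The ability space $\Theta$ is a connected topological manifold of dimension $D\ge 1$, without boundary. An *item* is a continuous function $f:\Theta\to\mathbb R$. It stands for the probability of a correct response, but only the order of its values will matter. A *bank* is a collection of items that separates the points of $\Theta$.

A *contour* of an item is a nonempty level set. A list of items *ties* $p$ and $q$ if each of its members takes equal values at $p$ and $q$. We write $f\sim g$ if $f(p)<f(q)\Leftrightarrow g(p)<g(q)$ for all $p,q$. The same terms are used on manifolds that are not connected.

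### 3.2. Basic Models

**Definition 1** *A bank is* compensatory *if there is a homeomorphism $x$ of $\Theta$ onto an open subset of a vector space $V$ such that for every item $f$ there is $a_f\in V^*$ with $f\sim a_f\circ x$. It is* locally compensatory *if every point has a neighborhood on which the whole bank is compensatory.*

Thus $f=F_f(a_f(x))$, where the link $F_f$ is strictly increasing and may change from item to item. We call $x$ a *compensatory chart*. With logistic links this is the Scalar Product model ([2; 16]).

The standard alternative is the dimension-wise independent model of Whitely [18],

$$f_b(\theta)=\prod_{j=1}^D\frac1{1+e^{b_j-\theta_j}},\qquad \theta,b\in\mathbb R^D. \tag{1}$$

Since $x$ may be nonlinear, the appearance of a formula does not decide whether a bank is compensatory. Section 3.6 gives an example.

### 3.3. Definition of Intrinsic Monotonicity

**Definition 2** *A* trade-off *for a list of items $(f_1,\dots,f_k)$ is a nonzero $\sigma\in\{-1,0,1\}^k$ such that, for all $p,q$, the numbers*

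$$\sigma_i\,\bigl(f_i(q)-f_i(p)\bigr),\qquad i=1,\dots,k,$$

*either all vanish or include both a positive and a negative one. The list is (monotonically)* dependent *if it has a trade-off, and* independent *otherwise. A bank on a $D$ dimensional manifold is* intrinsically monotonic *if any $D+1$ of its items are dependent.*

A single item is dependent exactly when it is constant. Two nonconstant items are dependent exactly when $f\sim g$ or $f\sim-g$, so for $D=1$ we recover the condition of Section 2. A compensatory bank is intrinsically monotonic, because the signs of the coefficients of a linear relation among the $a_f$ form a trade-off.

**Definition 3** *A* two-parameter family *consists of items $f_t$, indexed by an open square $Q\subset\mathbb R^2$, such that $f_t(p)$ is continuous in $(t,p)$ and*

*(F1) $f_s\not\sim f_t$ whenever $s\neq t$;*

*(F2) for $p\ne q$, the set $\{t\in Q: f_t(p)=f_t(q)\}$ has no interior point.*

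Condition (F2) is automatic for a family that is analytic in $t$ and separates points. For $D\ge3$, the Scalar Product items with discriminations $(1,t_2,t_1,t_1^2,\dots,t_1^{D-2})$ form a two-parameter family.

We use two classical results on additive representation ([5; 7]; see also [10, Chapter 3] and [11, Chapter 6]). Both concern a product of $n$ open intervals.

**(A1)** Let $n\ge3$, and let $f$ be continuous and, in each variable, strictly increasing throughout or strictly decreasing throughout. Suppose that for each $j\ge2$ the order that $f$ induces on the pairs $(y_1,y_j)$ is the same for all fixed values of the other variables. Then $f\sim\sum_i\varphi_i(y_i)$ with continuous, strictly monotonic $\varphi_i$.

**(A2)** If $n\ge2$ and two such sums satisfy $\sum\varphi_i(y_i)\sim\sum\psi_i(y_i)$, then $\psi_i=k\varphi_i+b_i$ with a common $k>0$.

### 3.4. Properties of Intrinsically Monotonic Banks

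In Lemmas 1–4, $M$ is a topological manifold of dimension $m\ge1$, not necessarily connected. It carries an intrinsically monotonic bank containing a jointly continuous family $(f_t)_{t\in Q}$ with property (F2).

#### 3.4.1. Items as Coordinates

The first lemma shows that the bank supplies its own coordinate systems. A similar structure is attached to a single monotone map in [3].

**Lemma 1**

*(a) If $S$ is independent and $(S,f)$ is dependent, then every pair tied by $S$ is tied by $f$.*

*(b) Every independent list extends to an independent list of $m$ items, called a* basis*. A list of $m$ items is a basis if and only if it ties no two distinct points. It is then a homeomorphism onto an open subset of $\mathbb R^m$.*

*(c) A list of $k$ items is independent if and only if its image in $\mathbb R^k$ has an interior point, and if and only if it is an open map.*

*(d) Let $y=(y_1,\dots,y_m)$ be a basis. In each coordinate $y_i$, an item $f$ is strictly increasing throughout $M$, strictly decreasing throughout $M$, or constant. The last case occurs exactly when replacing $y_i$ by $f$ gives a dependent list.*

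*(e) Let $S$ be independent with $k<m$ members. Call a nonempty joint level set of $S$ a* slice*, and let $N$ be a nonempty open subset of a slice. Then $N$ is a manifold of dimension $m-k$, and a list $E$ is independent on $N$ if and only if $(S,E)$ is independent on $M$. In particular, the standing assumptions hold on $N$.*

*(f) Every nonempty open subset of $Q$ contains the parameters of a basis. For any basis $y$, it also contains the parameter of an item that is constant in no $y_i$.*

*Proof:* (a) A trade-off for $(S,f)$ has a nonzero entry at $f$, since $S$ has no trade-off. A pair tied by $S$ but not by $f$ would violate it.

(b) Independent lists have at most $m$ members. A maximal one is injective by (a), since the bank separates points. By invariance of domain it has exactly $m$ members and is an open embedding. Conversely, an injective list of $m$ items has open image. All sign patterns of differences then occur, so there is no trade-off.

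(c) An independent list is a basis followed by a coordinate projection, so it is open. If the image of a list has an interior point, all sign patterns occur.

(d) Choose a trade-off for $(y,f)$ with entry $-1$ at $f$. If only $y_i$ increases between two points, the change in $f$ has sign $\sigma_i$. If $\sigma_i=0$, the same $\sigma$ is a trade-off for the list with $y_i$ replaced by $f$. If $\sigma_i\ne0$, that list is independent by (a).

(e) Extending $S$ to a basis shows that $N$ is a manifold. If $(S,E)$ is independent, extending it to a basis shows that $E$ is open on $N$. If $(S,E)$ has a trade-off, its entries on $E$ are not all zero and form a trade-off on $N$.

(f) We first record a consequence of Brouwer's theorem. Identify $M$ with $y(M)$ for a basis $y$, and use the maximum norm.

**(B)** If a continuous map $y'$ satisfies $|y'(w)-w|\le\varepsilon$ on the closed $\varepsilon$-cube about $z$, and this cube lies in $y(M)$, then $y'$ takes the value $z$ in the cube.

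Indeed, $w\mapsto z+w-y'(w)$ has a fixed point there. By (B) and (c), a list that is uniformly close to a basis on a cube is again a basis.

Now let $S$ be independent with fewer than $m$ members. The set of $t$ for which $(S,f_t)$ is independent is open by what was just shown. It is dense by (F2) and (a), because $S$ ties two distinct points. Choosing items one at a time gives a basis. Intersecting these dense open sets over the sublists of $y$ with $m-1$ members gives the second assertion, by (d). ∎

A *box* for a basis $y$ is a subset of $M$ that $y$ maps onto a product of open intervals. We need two remarks.

First, *contours in a box are connected*. To see this, discard the variables in which the item is constant, and identify each remaining interval with $\mathbb R$ so that the item increases in each variable. Along every line parallel to $(1,\dots,1)$ it increases strictly from its infimum on the box to its supremum. A contour is therefore the graph of a continuous function over a hyperplane.

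Second, we have a criterion for linearity.

**(L)** Identify an open subset of $M$ homeomorphically with a convex open set $\Omega\subset\mathbb R^m$. If an item $f$ is constant along all segments of $\Omega$ in $m-1$ fixed independent directions, then $f\sim a$ on $\Omega$ for a linear form $a$.

Indeed, $f$ is locally constant, hence constant, on each section of $\Omega$ parallel to these directions. Thus $f=F\circ a$ with $F$ continuous. A nonconstant item is an open map, so $F$ is constant or strictly monotonic.

**Lemma 2** *Let $M$ be connected, let $m\ge2$, and let the bank be locally compensatory. Any two compensatory charts on $M$ differ by an affine map. If all contours are connected, then for each basis $y$ there is a compensatory chart on $M$ of the form $(X_1(y_1),\dots,X_m(y_m))$.*

*Proof:* Fix a basis $y$ and an item $f_0$ that is constant in no $y_i$. Let $\epsilon_i=\pm1$ be its direction of monotonicity in $y_i$. In a local compensatory chart, the covectors of the $y_i$ are linearly independent, since $y$ is injective. After a linear change of the chart and restriction to a box,

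$$x_i=\varphi_i(y_i),\qquad f_0\sim\sum_i\epsilon_ix_i,$$

with continuous, strictly increasing $\varphi_i$. By (A2), two such charts differ locally by $x\mapsto kx+b$ with $k>0$. Two global charts therefore differ by a locally constant affine map, which proves uniqueness.

Now suppose that contours are connected. Up to an increasing affine change, the germ of $\varphi_i$ at $y_i(p)$ does not depend on the chart at $p$. It is locally constant as $p$ moves in a contour of $y_i$, so it depends only on $y_i(p)$. These germs form an affine atlas on the interval $y_i(M)$, and they patch to a continuous, strictly increasing function $X_i$.

The map $x=(X_i(y_i))_i$ is an open embedding, and the local charts are locally affine functions of $x$. So each nonconstant item satisfies $f\sim a\circ x$ locally, for some $a\neq0$. The ray of $a$ is locally constant, hence constant on $M$. Fix $a$ on this ray. Then $a\circ x$ is locally constant on each contour of $f$, so $a\circ x=H\circ f$. Since $f$ is open, $H$ is locally strictly increasing on the interval $f(M)$, and hence strictly increasing. ∎

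#### 3.4.2. Three Dimensional Case

The linear structure comes from a rectangular array of items. The array will be constructed in Lemma 5.

**Lemma 3** *Let $m=3$. Suppose that the bank contains items $u$, $v$ and $h_{cd}$, where $(c,d)$ ranges over a product $I\times J$ of open intervals, such that*

*(R1) each $(h_{cd},u,v)$ is a basis;*

*(R2) $(h_{cd},h_{c'd'},v)$ is dependent if and only if $c=c'$, and $(h_{cd},h_{c'd'},u)$ is dependent if and only if $d=d'$;*

*(R3) for all $p,q\in M$, the set $\{(c,d):h_{cd}(p)<h_{cd}(q)\}$ is open.*

*Then the bank is locally compensatory.*

*Proof:* Fix $o\in M$ and $(c_0,d_0)\in I\times J$. Put $z=h_{c_0d_0}$ and work in a box about $o$ for the basis $(z,u,v)$, with the origin at $o$. By (R1), each $h_{cd}$ is strictly monotonic in $z$. By (R3) and the connectedness of $I\times J$, all of them increase in $z$.

*Step 1: the array is additive.* Let $c\ne c_0$ and $d\ne d_0$. By (R2) and Lemma 1(d), $h_{cd}$ is strictly monotonic in $u$ and in $v$, while $h_{cd_0}$ is constant in $v$. On each plane $v=\text{const}$ these two items are dependent and both increase in $z$, so they order the plane alike. The order that $h_{cd}$ induces on $(z,u)$ therefore depends neither on $v$ nor on $d$. Likewise, the order it induces on $(z,v)$ depends neither on $u$ nor on $c$.

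By (A1), $h_{cd}\sim\zeta(z)+\varphi(u)+\psi(v)$, where we take the three functions to vanish at $0$. By (A2), the pair $(\zeta,\varphi)$ is determined up to a positive factor by $c$, and $(\zeta,\psi)$ by $d$. Changing $c$ and $d$ one at a time shows that $\zeta$ can be taken to be the same for all these items. Use $\zeta(z)$ as the first coordinate, and call it $z$ again. Then

$$h_{cd}\sim z+\varphi_c(u)+\psi_d(v)\qquad(c\ne c_0,\ d\neq d_0). \tag{2}$$

*Step 2: part of the array is linear.* Fix $c_1\ne c_0$ and $d_1\ne d_0$. Choose $u_1,v_1$ with

$$\varphi_{c_1}(u_1)=-\psi_{d_1}(v_1)=r\ne0,$$

where $r$ is so small that $\pm r$ lie in the range of $z$. Put $\lambda(c)=\varphi_c(u_1)$ and $\mu(d)=-\psi_d(v_1)$.

Apply (R3) to $o$ and $(z,u_1,0)$. By (2), the sets $\{\lambda>-z\}$ and $\{\lambda<-z\}$ are open for every $z$ in the range. Hence $\lambda$ is continuous near $c_1$. It is also injective there. For if $\lambda(c)=\lambda(c')$, then $(h_{cd_1},h_{c'd_1},v)$ ties $o$ and $(-\lambda(c),u_1,0)$, so this list is dependent and $c=c'$. The same arguments apply to $\mu$. The ranges of $\lambda$ and $\mu$ therefore contain a common open interval $\Lambda$ with $r\in \Lambda$ and $0\notin \Lambda$.

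Let $\lambda(c)=\mu(d)=\ell\in \Lambda$. The list $(h_{c_0d_0},h_{cd},h_{c_1d_1})$ ties $o$ and $(0,u_1,v_1)$, so it is dependent. Hence $\varphi_c+\psi_d$ and $\varphi_{c_1}+\psi_{d_1}$ order the plane $z=0$ alike or oppositely. By (A2) and evaluation at $u_1$,

$$\varphi_c=(\ell/r)\,\varphi_{c_1},\qquad \psi_d=(\ell/r)\,\psi_{d_1}.$$

The coordinates $x=(z,\varphi_{c_1}(u)/r,\psi_{d_1}(v)/r)$ map the box onto a product of open intervals $\Omega$. By (2), for all $\ell,\ell'\in \Lambda$ the bank contains an item $g_{\ell\ell'}\sim x_1+\ell x_2+\ell'x_3$.

*Step 3: every item is linear.* Let $f$ be any item, and choose $(\ell,\ell')\in \Lambda^2$. By invariance of domain, $(f,g_{\ell\ell'})$ ties two distinct points of $\Omega$. Their difference $w$ satisfies

$$w_1+\ell w_2+\ell'w_3=0.$$

As an equation in $(\ell,\ell')$ this describes a line, so it has a second solution in $\Lambda^2$. Let $g'$ be the corresponding item. The list $(g_{\ell\ell'},g')$ is independent, while $(g_{\ell\ell'},g',f)$ ties two distinct points and is dependent. By Lemma 1(a), $f$ is constant along every segment of $\Omega$ parallel to $w$.

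Repeat the argument with a point of $\Lambda^2$ off that line. This gives a second such direction, not parallel to $w$, and (L) completes the proof. ∎

#### 3.4.3. D-Dimensional Case

The next lemma raises the dimension by one.

**Lemma 4** *Let $m\ge4$, and let $y$ be a basis such that the bank is locally compensatory on every contour of every $y_l$. Then it is locally compensatory on $M$.*

*Proof:* Work in a box for $y$. Each section $y_l=\text{const}$ is itself a box, so Lemma 2 applies to it. On the section there are coordinates $X_i(y_i)$, $i\ne l$, possibly depending on the section, in which every item is ordered as a linear form.

Given distinct $i,j,k$, choose $l\notin\{i,j,k\}$. We see that the order any item induces on $(y_i,y_j)$ is unchanged when $y_k$ alone changes. Hence this order is the same for all values of the other variables.

Take an item $f_0$ that is constant in no variable. By (A1), $f_0\sim\sum_ix_i$ with continuous, strictly monotonic $x_i=x_i(y_i)$. Applying (A2) to $f_0$ on each section shows that each $X_i$ is an affine function of $x_i$.

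Let $f$ be a nonconstant item, say not constant in $x_1$. On each plane where only $x_1$ and $x_j$ vary, $f\sim\pm(x_1+r_jx_j)$. The number $r_j$ is the same on all parallel planes, since the induced order is. So $f$ is constant in the directions $e_j-r_je_1$, $j=2,\dots,m$, where the $e_j$ are the unit vectors. Now apply (L). ∎

It remains to find enough three dimensional slices to which Lemma 3 applies. This is the only place where the second item parameter is used.

**Lemma 5** *Let an intrinsically monotonic bank on $\Theta$ contain a two-parameter family. Then $D\ge3$, and there are nonempty open sets $O_4,\dots,O_D\subset Q$ with the following property. For all $t_l\in O_l$, the list $S=(f_{t_4},\dots,f_{t_D})$ is independent, and the hypotheses of Lemma 3 hold on every slice of $S$.*

For $D=3$ the list is empty and the slice is $\Theta$.

*Proof:* Shrink $Q$ so that $f_t(p)<f_t(q)$ for one fixed pair $p,q$ and all $t$. By (F1), any two distinct members of the family are now independent. In particular $D\ge2$.

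By Lemma 1(f), choose a basis $(f_{s_1},\dots,f_{s_D})$ and a member $f_{t^*}$ that is constant in none of its coordinates. Replace $f_{s_i}$ by a nonconstant affine function $y_i$ of it, which does not affect dependence. We can arrange that $y(\Theta)\supset[-2,2]^D$ and that $f_{t^*}$ increases in every $y_i$. By continuity and Lemma 1(d), so does $f_t$ for all $t$ in a closed square $K$ about $t^*$. Let $o=y^{-1}(0)$.

*Step 1: slopes.* For $j\ge2$ and $c\in[0,1]$, let $\gamma_j(c)$ be the point with $y_1=c$, $y_j=c-1$ and all other coordinates zero. For $t\in K$, the item $f_t$ increases strictly along $\gamma_j$, from below $f_t(o)$ to above it. The equation

$$f_t\bigl(\gamma_j(\kappa_j(t))\bigr)=f_t(o)$$

therefore defines a continuous function $\kappa_j:K\to(0,1)$. For nonempty $A\subset\{2,\dots,D\}$, let $Y_A$ be the list of the $y_l$ with $l\notin A\cup\{1\}$. We claim that

$$\kappa_j(s)=\kappa_j(t)\ \text{ for all } j\in A\quad\Longrightarrow\quad(f_s,f_t,Y_A)\text{ is dependent}, \tag{3}$$

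and that the converse holds when $A=\{j\}$.

Let $A=\{j\}$. Equal slopes give a pair of distinct points tied by the $D$ items in (3), so these are dependent. The converse follows from Lemma 1(a), since $(f_s,Y_A)$ is independent.

For general $A$, we now know that a move which changes only $y_1$ and one $y_j$, $j\in A$, and preserves $f_s$ also preserves $f_t$. Near $o$, the contour of $f_s$ through $o$ is a graph over a small cube in the variables $y_2,\dots,y_D$. Each of its points near $o$ with $Y_A=0$ is therefore reached from $o$ by such moves, and $f_t$ is constant on these points. So $(f_s,f_t,Y_A)$ is not an open map, which proves (3).

With $A=\{2,\dots,D\}$, (3) shows that $(\kappa_2,\dots,\kappa_D)$ is injective on $K$. A square has no continuous injection into a line, so $D\ge3$.

*Step 2: two slopes cover a rectangle, stably.* By (F2), $\kappa_2$ is not constant. For each $c$ strictly between its extreme values, the compact set $\{\kappa_2=c\}$ separates $K$. A compact totally disconnected set cannot separate a square ([8, Chapters II and IV]). So this set contains a connected set $C_c$ with more than one point. By injectivity, some $\kappa_j$ with $j\geq3$ is not constant on $C_c$.

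Fix a countable base of relatively open convex subsets of $K$. There are a rational number $\bar d$ and members $U_-,U_+$ of the base, both meeting $C_c$, such that $\kappa_j<\bar d$ on $U_-$ and $\kappa_j>\bar d$ on $U_+$. Since there are uncountably many $c$, two values $c_1<c_2$ have the same data $(j,\bar d,U_-,U_+)$. Renumber so that $j=3$, and choose $\bar c\in(c_1,c_2)$.

The set $C_{c_1}$ lies in one component of the relatively open set $\{\kappa_2<\bar c\}$. That component contains a path from $U_-$ to $U_+$. Similarly, there is such a path in $\{\kappa_2>\bar c\}$. Join the ends of these paths by segments in $U_-$ and in $U_+$. Since $K$ is convex, the resulting loop extends to a continuous map $\rho:[0,1]^2\to K$ such that

- $\kappa_2\circ\rho<\bar c$ on the left side and $\kappa_2\circ\rho>\bar c$ on the right side;
- $\kappa_3\circ\rho<\bar d$ on the bottom and $\kappa_3\circ\rho>\bar d$ on the top.

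The Poincaré–Miranda theorem [12] says that a continuous map of the square satisfying such inequalities takes the value $(\bar c,\bar d)$. The inequalities hold with a positive margin. Hence there is an open rectangle $I\times J$ contained in the image of every continuous map $K\to\mathbb R^2$ that is uniformly close enough to $(\kappa_2,\kappa_3)$.

*Step 3: moving the last $D-3$ items.* For $l\ge4$, replace $s_l$ by a nearby $t_l$. Let $y'_l$ be the affine function of $f_{t_l}$ with the same slope as before and with $y_l'(o)=0$. Keep $y_i'=y_i$ for $i\le3$.

By (B), if the $t_l$ are close to the $s_l$, then $y'$ is a basis whose image contains $[-1,1]^D$. Moreover, $(y')^{-1}\to y^{-1}$ uniformly on this cube as $t_l\to s_l$. So the $f_t$, $t\in K$, still increase in every coordinate, and the new slopes $\kappa_j'$ satisfy (3) and its converse. By compactness and the uniqueness of the roots defining the slopes, $\kappa_j'\to\kappa_j$ uniformly on $K$. Choose neighborhoods $O_l$ of the $s_l$ so small that all this applies and $(\kappa_2',\kappa_3')(K)\supset I\times J$.

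Fix $t_l\in O_l$ and any slice $N$ of $S$. Put $u=f_{s_2}$ and $v=f_{s_3}$. For $(c,d)\in I\times J$, put $h_{cd}=f_t$ for some $t\in K$ with $(\kappa_2'(t),\kappa_3'(t))=(c,d)$. We check the hypotheses on $N$ by means of Lemma 1(e).

Property (R1) holds because $f_t$ increases in $y'_1$. Property (R2) is (3) and its converse for $A=\{2\}$ and $A=\{3\}$. By (3) for $A=\{2,3\}$, two choices of $t$ for the same $(c,d)$ give items that are dependent on $N$. Both increase in $y'_1$, so they order $N$ alike. For $p,q\in N$, the set $\{(c,d):h_{cd}(p)\ge h_{cd}(q)\}$ is thus the part of $I\times J$ lying in the image of the compact set $\{t\in K:f_t(p)\ge f_t(q)\}$. It is relatively closed, which is (R3). ∎

We can now state the main theorem.

**Theorem 1** *Let a bank of continuous items on a connected topological $D$-manifold $\Theta$ contain a two-parameter family.*

*(i) If the bank is intrinsically monotonic, then $D\ge3$ and the bank is locally compensatory.*

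*(ii) If all contours are connected, then the bank is compensatory if and only if it is intrinsically monotonic.*

*(iii) A compensatory chart on $\Theta$, if one exists, is unique up to an affine map.*

*Proof:* (i) Take the sets $O_l$ of Lemma 5. We show by induction on $m=3,\dots,D$ that, for all $t_l\in O_l$, the bank is locally compensatory on every slice of $(f_{t_{m+1}},\dots,f_{t_D})$. For $m=3$ this follows from Lemmas 5 and 3.

Let $N$ be such a slice with $m\ge4$. By Lemma 1(f), $N$ has a basis all of whose parameters lie in $O_m$. Each contour in $N$ of a member of this basis is a slice covered by the induction hypothesis. Lemma 4 therefore applies to $N$. The case $m=D$ is the assertion.

Parts (ii) and (iii) follow from (i), Lemma 2, and the fact that compensatory banks are intrinsically monotonic. ∎

#### 3.4.4. Interpretation of Main Theorem

The definition in [2] asks an item to be monotonic in each coordinate of every *linear* coordinate system. By Lemma 1(d), intrinsic monotonicity makes the corresponding strict demand in the coordinate systems formed by *other items*. Theorem 1 shows that this demand creates the linear coordinates. Under the hypotheses of (ii), a statement such as "this student is halfway between those two" has a meaning that is fixed by rankings alone.

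One more ordinal condition gives the whole vector space used in [2]. Call a bank *solvable* if, for every independent list, any values that its members attain separately are attained simultaneously.

**Corollary 1** *A bank on $\Theta$ containing a two-parameter family has a compensatory chart onto an entire vector space if and only if it is intrinsically monotonic and solvable.*

*Proof:* In such a chart, independent items have linearly independent covectors, which gives necessity.

Conversely, each basis maps $\Theta$ onto a product of intervals. Every nonconstant item belongs to a basis, so contours are connected and Theorem 1 gives a chart $x$. For a basis $y$ and an item $f_0$ constant in no $y_i$, we may assume $x_i\sim\pm y_i$ and $f_0\sim\sum x_i$. Then $x(\Theta)$ is a product of intervals $I_i$. Solvability for $(f_0,y_2,\dots,y_D)$ says that $I_1+x_2+\dots+x_D$ does not depend on $x_2,\dots,x_D$. Hence $I_1=\mathbb R$, and likewise for the other intervals. ∎

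The connectedness assumption in Theorem 1(ii) cannot be omitted. Remove the set $\{x_1\ge1,\ 1\le x_3\le2\}$ from $(0,2)\times(0,1)\times(0,3)$, leaving a region with two arms on which $x_1>1$. Take the family $x_3+t_1x_1+t_2x_2$ with $|t_i|<1/4$. Add the item $f$ that equals $2x_1-1$ on the upper arm and $x_1$ elsewhere.

Between points of different arms, the signs of all changes are those that the family and the form $x_1$ take on the vector $(\operatorname{sgn}\Delta f,0,\operatorname{sgn}\Delta x_3)$. For all other pairs, $f$ changes with the same sign as $x_1$. So the bank inherits the trade-offs of a linear bank and is intrinsically monotonic. By (iii), applied to the family, a compensatory chart would be affine in $x$. Then $f$ would be a function of $x_1$, which it is not.

### 3.5. Detecting Noncompensatory Banks

A violation of Definition 2 may involve exact ties. For analytic models we show that strict inequalities suffice. No assumption on contours is needed.

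Let $\Theta$ and $T$ be connected real analytic manifolds, and let $f_t(\theta)$, $t\in T$, be a bank that is analytic in $(\theta,t)$. Write $\alpha_t(\theta)$ for the differential of $f_t$ at $\theta$, the local discrimination of the item. Call the bank *regular* if

- $\alpha_t(\theta)\neq0$ for all $(\theta,t)$;
- for each $\theta$, the $\alpha_t(\theta)$, $t\in T$, span the cotangent space;
- at some $(\theta,t)$, the covector $\alpha_t(\theta)$ and its first derivatives in $t$ span at least three dimensions.

The last condition says that the direction of discrimination has at least two parameters. It implies $D\ge3$.

A list of items is *shattered* on $U\subset\Theta$ if every pattern of strict gains and losses $f_i(q)-f_i(p)$ occurs for some $p,q\in U$.

**Lemma 6** *Let $V$ have dimension $D$, and let $t\mapsto a_t\in V^*$ be analytic on $T$, with values spanning $V^*$. Suppose that at some point $a_t$ and its first derivatives span at least three dimensions. Then every nonempty open subset of $T$ contains $t_1,\dots,t_{D-1}$ with the following properties. The $a_{t_i}$ are linearly independent. If $\Pi$ is the common kernel of any $D-2$ of them, then $t\mapsto a_t|_\Pi\in\Pi^*$ is a submersion at each of these $D-2$ points.*

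*Proof:* The submersion condition at $t_i$ says that the $D-2$ covectors, together with the derivatives at $t_i$, span $V^*$. It holds for some tuple: take $t_i$ to be the given point, and choose the other $D-3$ covectors to complete the span. Each of the finitely many conditions thus fails only on a proper analytic subset of the connected manifold $T^{D-1}$. Such a subset is nowhere dense. ∎

Let $\Pi_0$ be the common kernel of $a_{t_1},\dots,a_{t_{D-2}}$. By the implicit function theorem, every plane $\Pi$ near $\Pi_0$ has the form

$$\Pi=\bigcap_{i=1}^{D-2}\ker a_{s_i(\Pi)},\qquad s_i(\Pi)\text{ near }t_i. \tag{4}$$

**Theorem 2** *For a regular analytic bank, the following are equivalent.*

*(i) The bank is compensatory.*

*(ii) There are nonempty open sets $U\subset\Theta$ and $T_0\subset T$ such that no $D+1$ items with parameters in $T_0$ are shattered on $U$.*

*(iii) For all $\theta,\theta'$, there is a linear isomorphism of the cotangent spaces that carries $\alpha_t(\theta)$ to a multiple of $\alpha_t(\theta')$ for every $t$.*

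*Proof:* (i)⇒(ii) holds because a list with a trade-off is not shattered.

(ii)⇒(iii). The rank condition holds on a dense subset of $\Theta\times T$. Choose $\theta_0\in U$ at which it holds for some $t$. Let $V$ be the tangent space at $\theta_0$, and put $a_t=\alpha_t(\theta_0)$. Take $t_1,\dots,t_{D-1}\in T_0$ from Lemma 6, and let $v_0$ span the common kernel of their covectors. By analyticity, there is $t_0\in T_0$ with $a_{t_0}(v_0)\ne0$. Normalize so that $a_{t_0}(v_0)=1$.

Let $H=\{a_{t_0}=1\}$, an affine chart of the projective space of $V$. The function $t\mapsto a_t(v_0)$ has nonzero derivative at each $t_i$, $i\ge1$. So for $v\in H$ near $v_0$ there are points $t_i(v)$ near $t_i$, analytic in $v$, with $a_{t_i(v)}(v)=0$.

Identify the tangent spaces near $\theta_0$ with $V$ by a chart. Fix $\theta$ near $\theta_0$ and put $b_t=\alpha_t(\theta)$. Let $\phi(v)$ be the point of $H$ at which all $b_{t_i(v)}$ vanish. For $\theta=\theta_0$ the map $\phi$ is the identity. So for $\theta$ close enough it is an analytic diffeomorphism on a ball about $v_0$, and $b_{t_0}(\phi(v))>0$.

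We claim that

$$a_t(v)\,b_t(\phi(v))\ge0\qquad(t\in T_0). \tag{5}$$

Consider the $D+1$ items with parameters $t,t_0,t_1(v),\dots,t_{D-1}(v)$. At $\theta_0$ their differentials satisfy a unique linear relation with coefficient $1$ at $t$. Its coefficient at $t_0$ is $-a_t(v)$. At $\theta$ the corresponding coefficient is $-b_t(\phi(v))/b_{t_0}(\phi(v))$.

By (ii), some strict pattern $\sigma$ does not occur on $U$, so no tangent vector at $\theta_0$ or $\theta$ has this pattern. Gordan's theorem says that if finitely many covectors cannot be made simultaneously positive, then a nontrivial nonnegative combination of them vanishes. Hence each of the two coefficients at $t_0$ is zero or has the sign $\sigma_t\sigma_{t_0}$. This proves (5).

If $t$ is near some $t_i$, $i\ge1$, and $a_t(v)=0$, then $t'\mapsto a_{t'}(v)$ changes sign at $t$. So (5) gives $b_t(\phi(v))=0$. By (4), $\phi$ therefore maps the part near $v_0$ of each line $\Pi\cap H$, with $\Pi$ near $\Pi_0$, into a line. Thus

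$$\phi''(v)(w,w)\wedge\phi'(v)w=0$$

for an open set of pairs $(v,w)$, and by analyticity for all pairs. So $\phi$ maps all segments to segments.

A diffeomorphism of a ball of dimension at least two with this property is projective, by the local fundamental theorem of projective geometry ([17]). Let $B\in\mathrm{GL}(V)$ induce $\phi$. For $t$ near $t_1$, the covector $b_t\circ B$ vanishes on an open subset of $\ker a_t$. Hence $(b_t\circ B)\wedge a_t=0$, and by analyticity this holds for all $t$. This proves (iii) for $\theta_0$ and all nearby $\theta$.

To pass to all of $\Theta$, take any $\theta_1$. By analyticity, choose $r_0,\dots,r_D\in T$ such that any $D$ of the $a_{r_i}$, and any $D$ of the $\alpha_{r_i}(\theta_1)$, are independent. For $\theta$ in a ball $W$ about $\theta_1$, there is a unique isomorphism $\omega_\theta:T_\theta\Theta\to V$ with $a_{r_0}\circ\omega_\theta=\alpha_{r_0}(\theta)$ and with $a_{r_i}\circ\omega_\theta$ proportional to $\alpha_{r_i}(\theta)$ for all $i$. It is analytic in $\theta$. Property (iii) for the pair $\theta_0,\theta$ is equivalent to

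$$(a_t\circ\omega_\theta)\wedge\alpha_t(\theta)=0\quad\text{for all }t. \tag{6}$$

If (6) holds on a nonempty open subset of $W$, it holds on $W$. Connectedness of $\Theta$ now gives (iii).

(iii)⇒(i). Choose $\theta_0$ where the rank condition holds, and define $V$, $a_t$, $\Pi_0$, $W$ and $\omega$ as above. By (6), $\alpha_t$ is a nonzero multiple of $a_t\circ\omega$. The factor is positive, since it is continuous on $W\times T$ and equals $1$ at $r_0$.

For $u\in V$, let $X_u$ be the vector field $\omega^{-1}(u)$, and put $C(u,v)=\omega([X_u,X_v])$. If $u,v$ span a plane $\Pi$ near $\Pi_0$, then $X_u$ and $X_v$ annihilate the items $f_{s_i(\Pi)}$. So does their bracket, and hence $C(u,v)\in\Pi$. At each point of $W$, the polynomial identity $C(u,v)\wedge u\wedge v=0$ thus holds on an open set, and so for all $u,v$.

It follows that $C(u,\cdot)$ acts on $V/\mathbb Ru$ as a scalar, namely $\beta(u)=\operatorname{tr}C(u,\cdot)/(D-1)$. By skew symmetry,

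$$C(u,v)=\beta(u)v-\beta(v)u.$$

Regarding $\beta$ as a one-form through $\omega$, we get $d\omega=-\beta\wedge\omega$. Differentiating gives $d\beta\wedge\omega=0$, and since $D\ge3$ this forces $d\beta=0$. Write $\beta=dh$. Then $e^h\omega$ is closed, so $e^h\omega=dx$ for a local diffeomorphism $x:W\to V$.

For every $t$, $df_t$ is now a positive multiple of $d(a_t\circ x)$. If $x'$ has the same property, then $dx'=k\,dx$ for a positive function $k$, because the $a_{r_i}$ are in general position. Since $dk\wedge dx=0$, the factor $k$ is locally constant. So $x$ continues to a local diffeomorphism $x:\tilde\Theta\to V$ of the universal cover, with the same property.

Fix $t$. Near each point, $f_t=F(a_t(x))$ for an analytic germ $F$ with $F'>0$. Along a path in $\tilde\Theta$, these germs are analytic continuations of one another along a path in $\mathbb R$. As $\mathbb R$ is simply connected, they belong to a single strictly increasing function on an interval. Hence $f_t\sim a_t\circ x$ on all of $\tilde\Theta$.

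Consequently $x(p)=x(q)$ exactly when all items tie $p$ and $q$, that is, when $p$ and $q$ cover the same point of $\Theta$. Thus $x$ descends to a compensatory chart. ∎

A regular analytic bank that is not compensatory therefore has $D+1$ shattered items in every open set of items, on every open set of abilities. At most $2^D$ pairs of students are needed to display the patterns. If all the gains and losses involved exceed $2\delta$ in size, then no $D$ dimensional compensatory model reproduces this finite table to within $\delta$, whatever monotonic links and ability vectors it uses.

### 3.6. Dimension-wise Independence

It is observed in [2] that model (1) is not monotonic in its given linear structure. For $D\ge3$, Theorem 2 shows that no change of coordinates repairs this. The gradient of $\log f_b$ has entries $1/(1+e^{\theta_j-b_j})$, so the bank is regular. The items $b=(0,\dots,0)$ and $b=(1,\dots,1)$ have proportional gradients at $\theta=0$, but not at $\theta=(1,0,\dots,0)$. Hence (iii) fails.

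With one difficulty parameter the situation is different. On $\Theta=\{\theta_1<\dots<\theta_D\}$, consider

$$f_b(\theta)=\prod_{j=1}^D\bigl(1+e^{b-\theta_j}\bigr)^{-m_j},\qquad b\in\mathbb R, \tag{7}$$

with fixed $m_j>0$. For integer $m_j$, the item requires $m_j$ independent successes on the $j$th skill.

**Theorem 3** *Let $D\ge3$. The items (7) form an intrinsically monotonic bank and satisfy (F1) and (F2) with $\mathbb R$ in place of $Q$. If all $m_j$ are equal, the bank is compensatory. Otherwise it is compensatory on no nonempty open set.*

*Proof:* Put $\xi_j=e^{-\theta_j}$ and $t=e^{-b}$. Then $f_b\sim-g_t$, where $g_t=\sum_jm_j\log(t+\xi_j)$. Let $\xi\ne\xi'$ and $0<t_0<\dots<t_D$. We have

$$\Delta_i:=g_{t_i}(\xi')-g_{t_i}(\xi)=\int_0^\infty\frac{w(s)}{s+t_i}\,ds,$$

where $w$ is the sum over $j$ of $m_j\operatorname{sgn}(\xi'_j-\xi_j)$ times the indicator of the interval between $\xi_j$ and $\xi_j'$. Both sequences decrease, so two intervals of opposite sign are disjoint and ordered by their indices. Hence $w\neq0$, and $w$ changes sign at most $D-1$ times.

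Choose a nonzero polynomial $R$ of degree at most $D-1$, with only positive roots, such that $Rw\ge0$. Expand

$$\frac{R(s)}{\prod_i(s+t_i)}=\sum_i\frac{c_i}{s+t_i},\qquad c_i=\frac{R(-t_i)}{\prod_{k\ne i}(t_k-t_i)}.$$

The $c_i$ alternate strictly in sign, and $\sum c_i\Delta_i>0$. With $sR(s)$ in place of $R(s)$, the same holds with the opposite alternation. So the numbers $(-1)^i\Delta_i$ include both a positive and a negative one. This proves separation of points, intrinsic monotonicity and (F2). The differentials of any $D$ distinct items are independent by Cauchy's determinant formula, which gives (F1).

Let $\pi(t)=\prod_j(t+\xi_j)$. If the $m_j$ are equal, then $g_t\sim\pi(t)$, which is affine in the elementary symmetric functions of $\xi$. These functions embed $\Theta$ as an open subset of $\mathbb R^D$, so they form a compensatory chart.

Conversely, suppose that the bank is compensatory on an open set. Take $y_i=g_{t_i}$, $i=1,\dots,D$, as smooth local coordinates. The expression $\pi(t)\,dg_t$ is a polynomial in $t$ of degree less than $D$. Lagrange interpolation gives nonzero constants $k_i$ with

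$$dg_{t_0}=\sum_{i=1}^Dk_i\,\frac{\pi(t_i)}{\pi(t_0)}\,dy_i .$$

In a compensatory bank, $g_{t_0}\sim\sum\varphi_i(y_i)$ on a small box. Its level curves in the $(y_1,y_2)$ planes then do not depend on the other coordinates. Hence $\pi(t_1)/\pi(t_2)$ is a function of $y_1,y_2$, and at each point

$$d\log\frac{\pi(t_1)}{\pi(t_2)}=A_1\,dy_1+A_2\,dy_2$$

for some numbers $A_1,A_2$. Comparing the coefficients of $d\xi_j$ gives

$$\frac{t_2-t_1}{m_j}=A_1(t_2+\xi_j)+A_2(t_1+\xi_j).$$

So the $D\ge3$ points $(\xi_j,1/m_j)$ are collinear for an open set of $\xi$. This forces all $m_j$ to be equal. ∎

The second parameter in Theorems 1 and 2 is therefore necessary. One-parameter families of foliations of this type are known as Veronese webs [6]. The case $m_j=1$ also shows that Whitely's model, restricted to a common difficulty and ordered skills, is compensatory in nonlinear coordinates.

## 4. Conclusion

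For a bank with connected contours that contains a two-parameter family, the compensatory model is equivalent to one condition on rankings: any $D+1$ items on the $D$ dimensional ability space have a trade-off. The vector space of [2] is then recovered from the items, up to the choice of origin. For regular analytic banks, every departure from the model appears as a shattered list of $D+1$ items, and so looks like an additional dimension to any compensatory analysis.

These results concern the response functions of an infinite bank. The proof of Theorem 3 shows that the equivalence fails for a test of $D+1$ items. We have not determined how close a long, finite, intrinsically monotonic test must be to a compensatory one.
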